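# Maximum entropy distributions of partially ordered random vectors: a curse of dimensionality for marginal data but not for joint data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**
The maximum entropy principle turns $d$ marginal distributions and a set of order constraints into a joint model, from which failure probabilities are computed. We show that this step can be exponentially unstable, even when the constraints only arrange the components in ordered groups. For every large $d$ we construct two maximum entropy distributions which give probabilities at least $0.99$ and at most $0.01$ to the same threshold event. They share $d-2$ marginals, and the other two are within $\exp(-cd^{1/3})$ in total variation. Estimating this probability from independent samples of the marginals therefore takes a number of observations exponential in $d^{1/3}$. The marginals in the example oscillate on many scales.

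Joint observations remove the difficulty. For distributions of product form under any partial order, known or not, the probabilities of all increasing events can be estimated simultaneously with expected error $O((d^2\log(dn)/n)^{1/3})$. No smoothness is assumed, and a polynomial bound persists under unknown totally positive interactions of fixed order. The estimator is not computationally efficient.

For a total order, marginal data suffice. In the product-form model the probability of every increasing event is then a Lipschitz function of the marginal distribution functions, with a universal constant. This gives explicit conservative bounds with error of order $d\sqrt{\log(d)/n}$.

## 1 INTRODUCTION

A reliability study requires a joint distribution for the inputs of a physical model. Often each input has been measured in its own campaign, and all that is known about their dependence is that some must exceed others. A standard response is to select the distribution of maximum entropy compatible with this information. The marginals are never known exactly, so the method is useful only if small errors in them cause small errors in the failure probability.

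For vectors with $X_1\le\dots\le X_d$, the admissible copulas are described in (Lebrun & Dutfoy 2014). The maximum entropy distribution is computed in (Butucea et al. 2018a), and its density is a product of univariate functions on its support. In (Butucea et al. 2015, 2018b) this form is used to estimate the density at a univariate rate in Kullback-Leibler divergence, and the first of these papers applies the method to flaw sizes in a power plant. That rate is asymptotic for fixed $d$ and requires smoothness of order greater than $d$. It also requires joint observations, whereas the model is motivated by situations in which only the marginals are available.

We study the effect of the dimension for both kinds of data, under a general partial order and without regularity assumptions. The error is measured uniformly over increasing events. These are the failure events of all models in which larger inputs are more dangerous, a common assumption in structural reliability (Bousquet 2012).

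Our main result, Theorem 3.1, shows that maximum entropy can amplify an error in the marginals by a factor $\exp(cd^{1/3})$. The stability results we know of are positive ones, under other assumptions. On finite sets, (Straszak & Vishnoi 2019) prove a bound polynomial in the number of moment constraints, when the marginal polytope has small integer facet coefficients. A marginal with many values counts there as many constraints, so their bound is not uniform over marginals. For the multi-marginal Schrödinger problem, (Carlier & Laborde 2020) and (Eckstein & Nutz 2022) treat bounded or regular costs, which excludes hard constraints. Many smooth marginals with a Brownian reference are treated in (Yao, Kim, & Schiebinger 2026).

The second result, Theorem 3.3, shows that polynomially many joint observations suffice for the same model. A graphical structure alone cannot give such a result: (Bartl & Eckstein 2025) show that Markov chains still have the Wasserstein rate $n^{-1/d}$, and they obtain faster rates for Lipschitz kernels. We use total positivity in place of regularity. The third result, Theorem 3.5, shows that the instability is absent for a total order. Its estimator is a multivariate form of the product-limit estimator of (Lynden-Bell 1971) and (Woodroofe 1985).

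Section 2 defines the models and Section 3 states the results. Section 4 contains the unstable example. Section 5 treats joint observations, and Section 6 treats order statistics.

## 2 MAXIMUM ENTROPY DISTRIBUTIONS UNDER A PARTIAL ORDER

Let $d\ge2$ and let $\prec$ be a partial order on $\{1,\dots,d\}$. Set
$$S=S_\prec=\{x\in\mathbb R^d;\ x_i\le x_j\text{ whenever }i\prec j\}.$$
We call $\prec$ a *weak order* if the indices are split into successive groups and $i\prec j$ exactly when $i$ lies in an earlier group than $j$. Order statistics correspond to groups of size one.

Let $\mathcal P(\prec)$ be the set of probability measures of product form
$$P(dx)=\mathbf 1_S(x)\prod_{i=1}^d\nu_i(dx_i),\tag{1}$$
with $\sigma$-finite measures $\nu_i$ on $\mathbb R$. We write $F_i$ for the marginal distribution functions of $P$.

**Remark 2.1.** Suppose that $\nu_i$ has a density $p_i$ with $\log p_i\in L^1(F_i)$. The differential entropy of any $Q$ on $S$ with the same marginals is $H(Q)=H(P)-D(Q\|P)$. Thus $P$ is the maximum entropy distribution with these marginals.

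We also allow dependence that is not explained by the order. A function $f\ge0$ is *totally positive* (MTP$_2$) if $f(x)f(y)\le f(x\wedge y)f(x\vee y)$ for all $x,y$. For $1\le k\le d$, let $\mathcal P_k$ be the set of distributions which have, with respect to some product of $\sigma$-finite measures, an MTP$_2$ density of the form
$$f(x)=\mathbf 1_{S_\prec}(x)\prod_{|I|=k}\psi_I(x_I)$$
for some partial order $\prec$ and some Borel functions $\psi_I\ge0$. Since $\mathbf 1_S$ is MTP$_2$, the class $\mathcal P_1$ is the union of all the $\mathcal P(\prec)$. The class $\mathcal P_2$ contains all pairwise Markov random fields with totally positive potentials, on any graph.

A set is *increasing* if its indicator is nondecreasing in each coordinate. Our loss is
$$\rho(P,Q)=\sup_{A\text{ increasing Borel}}|P(A)-Q(A)|.$$
Equivalently, it is the supremum of $|P\varphi-Q\varphi|$ over increasing Borel $\varphi:\mathbb R^d\to[0,1]$. It is at most the total variation distance, and at least the uniform distance between corresponding marginal distribution functions.

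We use two classical facts.

**(A)** (Holley 1974; Karlin & Rinott 1980, Theorem 2.2.) Let $f_1,f_2$ be probability densities with respect to a product measure, with $f_1(x)f_2(y)\le f_1(x\wedge y)f_2(x\vee y)$ for all $x,y$. Then every bounded increasing function has a mean under $f_2$ at least as large as under $f_1$. In particular, an MTP$_2$ distribution conditioned on $X_i=t$ increases stochastically with $t$. Conditioned on a box, it increases stochastically with the endpoints of the box.

**(B)** (Barndorff-Nielsen 1978, Chapters 8 and 9.) Let $\Omega$ be a finite subset of a product space, and prescribe the marginals of some strictly positive distribution on $\Omega$. Then exactly one distribution on $\Omega$ of the form $\prod_ip_i(x_i)$, with $p_i>0$, has these marginals. It is the unique maximizer of the Shannon entropy under the marginal constraints, and it depends smoothly on the marginals.

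## 3 ESTIMATION FROM MARGINAL AND FROM JOINT DATA

By *marginal data* of size $n$ we mean $d$ independent samples, the $i$-th consisting of $n$ independent observations from $F_i$. By *joint data* we mean $n$ independent observations from $P$.

**Theorem 3.1.** *For every $\varepsilon\in(0,1/2)$ there are $c>0$ and $d_0$ with the following property. For each $d\ge d_0$ there are a weak order $\prec$, an event $A=\{\max_{i\in I}x_i>t\}$ and distributions $P,Q\in\mathcal P(\prec)$ with bounded, compactly supported densities, such that:*

1. *each of $P$ and $Q$ is the unique maximum entropy distribution on $S$ with its marginals;*
2. *$d-2$ marginals of $P$ and $Q$ are equal, and each of the other two differs by at most $\exp(-cd^{1/3})$ in total variation;*
3. *$P(A)\ge1-\varepsilon$ and $Q(A)\le\varepsilon$.*

**Corollary 3.2.** *In this setting, any estimator of the probability of $A$ from marginal data of size $n$ has, under $P$ or under $Q$, a mean absolute error of at least*
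$$\Big(\frac12-\varepsilon\Big)\Big(1-2n\exp(-cd^{1/3})\Big).$$

*Proof.* The two laws of the data are within $\delta=2n\exp(-cd^{1/3})$ in total variation. The sum of the two risks is at least $|P(A)-Q(A)|(1-\delta)$. ∎

The constant estimator $1/2$ has error at most $1/2$, so marginal data are essentially useless here. Joint data behave differently.

**Theorem 3.3.** *For every $k\ge1$ there is a constant $C_k$ such that, for all $d\ge\max(k,2)$ and $n\ge2$, some estimator $\hat P$ based on joint data satisfies*
$$\sup_{P\in\mathcal P_k}\mathbb E\,\rho(\hat P,P)\le C_k\Big(\frac{d^{2k}\log(dn)}{n}\Big)^{1/(k+2)}.$$
*The estimator does not use the partial order, the reference measures or the functions $\psi_I$.*

**Remark 3.4.** The empirical distribution does not have this property. For a uniform distribution on a cube, the increasing set generated by the sample has empirical probability $1$ and expected true probability at most $n2^{-d}$.

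The advantage of joint data does not lie in the pairing of the coordinates either. Under (1), given the $d$ sorted lists of coordinates, all ways of assembling them into $n$ points of $S$ are equally likely. When the order is known, the lists can thus be paired again at random, and the bound for $k=1$ still holds. What matters is that the lists come from the same individuals, so that their sampling errors compensate each other.

For the total order we use an explicit estimator. Let $G_1\ge\dots\ge G_d$ be distribution functions supported on a finite set $E$. Put $G_0=1$ and
$$h_i(t)=\frac{G_i(t)-G_i(t-)}{G_{i-1}(t)-G_i(t-)},\qquad t\in E,\tag{2}$$
with $0/0=1$. Their *product-limit distribution* is the Markov chain in which $X_i$ is the first $t\in E$, $t\ge X_{i-1}$, at which an independent coin with success probability $h_i(t)$ succeeds. Here $X_0=-\infty$.

**Theorem 3.5.** *Let $\prec$ be the total order $1\prec\dots\prec d$. If $P,Q\in\mathcal P(\prec)$ have marginals $(F_i)$ and $(G_i)$, then*
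$$\rho(P,Q)\le4\sum_{i=1}^d\|F_i-G_i\|_\infty.\tag{3}$$
*Given marginal data from $P$, sort the $d$ empirical distribution functions pointwise in decreasing order, and let $\hat P$ be the product-limit distribution of the result. With probability at least $1-\delta$,*
$$\rho(\hat P,P)\le4d\sqrt{\frac{\log(2d/\delta)}{2n}}.\tag{4}$$

**Remark 3.6.** Adding the right side of (4) to $\hat P(A)$ gives a conservative failure probability for all increasing events at once. The physical model may therefore be chosen after the data have been seen.

## 4 A CASCADE OF ORDERED GROUPS

This section proves Theorem 3.1. We first work with integer variables.

The idea is as follows. Consecutive groups are separated by a random wall. We realize all the walls as step functions of one uniform variable. A large group acts as a lever: if its marginal is held fixed, moving the jumps of the wall above it forces those of the wall below it to move in the opposite direction. After every three groups, the displacement is halved and the number of jumps is doubled. A large displacement of the first wall thus corresponds to a tiny change in the law of the last one. We must then show that the maximum entropy distribution follows this mechanism.

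### 4.1 *One group*

Fix $R\in\{1,2\}$ and $\alpha\in(0,1)$, and set $r=\alpha/(1-\alpha)$ and $\beta=\alpha^{1/R}$. For integers $j\ge0$ and $0\le l<R$, define
$$p(Rj+l)=r^j\beta^l\,\frac{1-\beta}{1-\alpha},\qquad g(Rj+l)=j+\gamma_l.$$
Here $\gamma_0=0$ if $R=1$, while $\gamma_0=-\beta(1-\beta)/2$ and $\gamma_1=(1-\beta)/2$ if $R=2$. The $j$-th block $\{Rj,\dots,Rj+R-1\}$ has $p$-mass $r^j$, and the $p$-average of $g$ on it is $j$.

For an upper wall $u\ge0$ and a lower wall $v\ge0$, both integers, put
$$\kappa(x\mid u,v)=p(x)(1-\alpha)^u\beta^{-v}\,\mathbf 1_{\{v\le x<R(u+1)\}},$$
$$\xi(x,u,v)=g(x)-\alpha u-(1-\alpha)v/R.$$
Let $e=Ru-v$. We call $(u,v)$ *regular* if $0\le e\le R$.

**Lemma 4.1.** *If $(u,v)$ is regular, then $\kappa(\cdot\mid u,v)$ is a probability under which $\xi$ has mean zero. With $\pi_j=\kappa(\cdot\mid j,Rj)$, we have for $j\ge1$*
$$\kappa(\cdot\mid j,R(j-1))=(1-\alpha)\pi_{j-1}+\alpha\pi_j.\tag{5}$$
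*Uniformly for $\alpha$ in a compact subset of $(0,1)$, there are $c,C>0$ such that for $|\theta|\le c$*
$$\sum_x\kappa(x\mid u,v)\exp(\theta\xi)\le\begin{cases}\exp(C\theta^2)&\text{if }(u,v)\text{ is regular},\\ \exp(-c|e|)&\text{otherwise.}\end{cases}\tag{6}$$

*Proof.* Equation (5) follows from the definition of $\kappa$ on each of the two blocks.

The quantities $\kappa$, $\xi$ and $e$ are invariant under $(x,u,v)\mapsto(x+R,u+1,v+R)$. Unless $\kappa$ vanishes identically, we may therefore assume $v<R$. The regular pairs are then $(0,0)$, $(1,0)$ and, if $R=2$, $(1,1)$. The first gives $\pi_0$, under which $g$ has mean $0$. The second gives the mixture (5), under which $g$ has mean $\alpha$. The third gives mass $1-\beta$ to $x=1$ and mass $\beta$ to block $1$, so the mean of $g$ is
$$(1-\beta)^2/2+\beta=\alpha+(1-\alpha)/2.$$
This proves the first assertion.

Let $Z(u,v)=\sum_x\kappa(x\mid u,v)$. For $R=2$ we have $Z(0,1)=1/(1+\beta)<1$. For $u\ge1$,
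$$Z(u+1,v)=(1-\alpha)Z(u,v)+\alpha^{u+1}\beta^{-v}\le(1-\alpha)Z(u,v)+\beta\alpha^u.$$
Since $Z(1,v)=1$, induction gives, for $u\ge2$, both
$$Z(u,v)\le1-\alpha+\alpha\beta<1\quad\text{and}\quad Z(u,v)\le u\max(\alpha,1-\alpha)^{u-1}.$$
Hence $Z(u,v)\le\exp(-c'|e|)$ for all irregular pairs, with some $c'>0$. Finally, $|\xi|\le|e|+2$ on the support of $\kappa$. This gives (6) for irregular pairs, and Hoeffding's lemma gives it for regular ones. ∎

### 4.2 *Choice of the parameters*

Set $\eta=\varepsilon/8$. In the rest of this section, $c$ and $C$ denote positive constants which depend only on $\eta$. For an integer $K\ge1$ put
$$L=3K+1,\qquad T=\Lambda K^2,$$
where $\Lambda$ will be large, depending only on $\eta$.

Let $R_1=1$, and let $R_2,\dots,R_L$ repeat the pattern $2,1,1$. Put $n_0=1$ and $n_k=R_kn_{k-1}$. Then $n_L=2^K$ and $\sum_{k=1}^L1/n_k\le4$. Group $k$ will consist of $N_k$ variables with parameters $(R_k,\alpha_k)$. The corresponding objects of Section 4.1 carry the index $k$.

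**Lemma 4.2.** *For $\Lambda$ large enough, there are numbers $\alpha_k\in[c,1-c]$ and integers $N_k\in[cT,CT]$, $1\le k\le L$, such that*
$$(1-\alpha_1)^{N_1}=\exp(-T),\qquad\beta_k^{N_k}=(1-\alpha_{k+1})^{N_{k+1}}\quad(k<L),\tag{7}$$
$$c\le\prod_{l=1}^kR_lr_l\le\eta/10\quad(1\le k\le L).\tag{8}$$

*Proof.* Let $\phi(r)=\log(1+1/r)/\log(1+r)$. This equals $\log\alpha/\log(1-\alpha)$ when $r=\alpha/(1-\alpha)$. The function
$$t\mapsto\phi\big(1/(2t^2)\big)\,\phi(t)^2$$
takes the value $\log3/\log(3/2)>2$ at $t=1$, and is equivalent to $4/\log t$ at infinity. Fix $t>1$ at which it equals $2$.

Let the target values $\bar r_2,\dots,\bar r_L$ repeat the pattern $1/(2t^2),t,t$. Over each period, the products of $R_k\bar r_k$ and of $\phi(\bar r_k)/R_k$ both equal $1$. Thus the sequences
$$A_k=\prod_{l\le k}R_l\bar r_l,\qquad B_k=\prod_{l\le k}\phi(\bar r_l)/R_l$$
have period three for $k\ge1$. Choose $\bar r_1>0$, depending only on $\eta$, so that $A_k\le\eta/20$ for all $k\ge1$.

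Starting from $T_0=T$, define successively
$$N_k=\Big\lceil\frac{T_{k-1}}{\log(1+\bar r_k)}\Big\rceil,\qquad1-\alpha_k=\exp(-T_{k-1}/N_k),\qquad T_k=-N_k\log\beta_k.$$
Then (7) holds, and $T_k=T_{k-1}\phi(r_k)/R_k$.

As long as $T_{k-1}\ge B_{k-1}T/2$, with $B_0=1$, the rounding of $N_k$ gives
$$|\log(r_k/\bar r_k)|+|\log(\phi(r_k)/\phi(\bar r_k))|\le C/T.$$
For large $\Lambda$ we have $CL/T\le\log2$. By induction on $k$, the numbers $T_k/T$ and $\prod_{l\le k}R_lr_l$ stay within a factor $2$ of $B_k$ and $A_k$ respectively. All the assertions follow. ∎

### 4.3 *An additive function which detects the first wall*

A *configuration* $z$ consists of integers $x_{k,m}\in\{0,\dots,n_k+R_k-1\}$, for $1\le k\le L$ and $1\le m\le N_k$, and of one more integer $y\in\{0,\dots,n_L\}$. It is *ordered* if
$$\lfloor x_{k+1,m'}/R_{k+1}\rfloor\le x_{k,m}\quad(k<L),\qquad y\le x_{L,m},$$
for all $m,m'$. We write $J(z)=\max_mx_{1,m}\in\{0,1\}$.

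For walls $b=(b_0,\dots,b_L)$ with $b_k\in\{0,\dots,n_k\}$, set
$$G(z,b)=\mathbf 1_{\{y=b_L\}}\prod_{k=1}^L\prod_{m=1}^{N_k}\kappa_k(x_{k,m}\mid b_{k-1},b_k).$$
If $G(z,b)>0$, then $z$ is ordered and $J(z)\le b_0$. By (7), the factors involving $b_1,\dots,b_{L-1}$ then cancel, so that
$$G(z,b)=\exp(-Tb_0)\,W(z),\qquad W(z)=\beta_L^{-N_Ly}\prod_{k,m}p_k(x_{k,m}).\tag{9}$$
Conversely, let $z$ be ordered and $J(z)\le b_0\le1$. Then $G(z,b)>0$ for the walls $b_L=y$ and $b_k=\max_m\lfloor x_{k+1,m}/R_{k+1}\rfloor$, $1\le k<L$.

Define $q_0=1$ and $q_k=-q_{k-1}/(R_kr_k)$. By (8), $|q_k|\le C$. Consider the sum of univariate functions
$$\Psi(z)=q_Ly+\sum_{k=1}^L\frac{q_{k-1}}{\alpha_kN_k}\sum_{m=1}^{N_k}g_k(x_{k,m}).$$

**Lemma 4.3.** *For $\Lambda$ large enough, $b_0\in\{0,1\}$ and $|\lambda|\le\sqrt T$,*
$$\sum_{b_1,\dots,b_L}\sum_zG(z,b)\exp\big(\lambda(\Psi(z)-b_0)\big)\le\exp(CL).$$

*Proof.* We have
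$$\frac{q_{k-1}}{\alpha_k}\Big(\alpha_kb_{k-1}+\frac{(1-\alpha_k)b_k}{R_k}\Big)=q_{k-1}b_{k-1}-q_kb_k.$$
Summing over $k$ shows that, when $y=b_L$,
$$\Psi(z)-b_0=\sum_{k=1}^L\frac{q_{k-1}}{\alpha_kN_k}\sum_m\xi_k(x_{k,m},b_{k-1},b_k).$$
For fixed $b$, the sum over $z$ therefore factorizes into sums of the form (6), with $\theta_k=\lambda q_{k-1}/(\alpha_kN_k)$. We have $|\theta_k|\le C/\sqrt T$, so (6) applies for large $\Lambda$. Also $N_k\theta_k^2\le C$.

Group $k$ thus contributes at most $C$ if $(b_{k-1},b_k)$ is regular, and at most $\exp(-c|R_kb_{k-1}-b_k|)$ otherwise. For fixed $b_{k-1}$, at most three values of $b_k$ are regular, so the sum of these bounds over $b_k$ is at most $C$. Sum over $b_L,\dots,b_1$ in this order. ∎

### 4.4 *Moving the walls*

**Lemma 4.4.** *For each $s\in[4\eta,1-4\eta]$ there is a distribution $M_s$ of the walls under which all pairs $(b_{k-1},b_k)$ are regular and $b_0=0$ has probability $s$. If $b\sim M_s$ and $z\sim G(\cdot,b)$, then the law of each $x_{k,m}$ does not depend on $s$, and the law of $y$ varies by at most $2^{-K}$ in total variation.*

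*Proof.* Let $\sigma_0=1$ and $\sigma_k=-r_k\sigma_{k-1}$. For $k\ge1$ put $h_k=\eta/n_k$. By (8), $|\sigma_k|\le h_k/10$. Set $c_1=1-3\eta$ and $c_{k+1}=c_k+h_k/4$, and define the jump times
$$t_{0,1}=s,\qquad t_{k,j}=c_k+(j-1)h_k+\sigma_ks\quad(k\ge1,\ 1\le j\le n_k).$$
Since $\sum_kh_k\le4\eta$, the times with $k\ge1$ lie in $(1-4\eta,1)$. In particular $t_{0,1}<t_{1,1}$. For $k\ge1$, $R=R_{k+1}$ and $1\le l\le R$,
$$t_{k+1,R(j-1)+l}-t_{k,j}=\frac{h_k}4+\frac{(l-1)h_k}R+(\sigma_{k+1}-\sigma_k)s\in(0,h_k).$$

Let $\tau$ be uniform on $[0,1]$, and let $M_s$ be the law of the walls $b_k=\#\{j;\ t_{k,j}\le\tau\}$. As $\tau$ increases, each jump of $b_{k-1}$ is followed by exactly $R_k$ jumps of $b_k$ before $b_{k-1}$ jumps again. So all pairs are regular.

The law of $x_{k,m}$ is the integral over $\tau$ of the step function $\kappa_k(\cdot\mid b_{k-1},b_k)$. By (5), the jump of this function at $t_{k-1,j}$ is $\alpha_k(\pi_j-\pi_{j-1})$. Its next $R_k$ jumps add up to $(1-\alpha_k)(\pi_j-\pi_{j-1})$. As $s$ varies, the first jump moves at speed $\sigma_{k-1}$ and the others at speed $\sigma_k$. The derivative of the law with respect to $s$ is therefore
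$$-\big(\alpha_k\sigma_{k-1}+(1-\alpha_k)\sigma_k\big)\sum_j(\pi_j-\pi_{j-1})=0.$$

All jumps of $y=b_L$ move at the same speed. Only the probabilities of $y=0$ and $y=n_L$ change, each by at most $|\sigma_L|\le2^{-K}$. ∎

### 4.5 *Proof of Theorem 3.1*

We join two cascades, so that the factors $\exp(-Tb_0)$ in (9) balance. Let $\Omega$ be the set of pairs $(z,z')$ of ordered configurations with $J(z)+J(z')\le1$. On $\Omega$ put
$$\Gamma(z,z')=\exp(-T)\,W(z)W(z').$$
By (9), $\Gamma(z,z')=G(z,b)G(z',b')$ whenever the right side is nonzero and $b_0+b_0'=1$. For a probability $Q$ on $\Omega$, write $\mathcal D(Q)=\sum Q\log(Q/\Gamma)$.

*Step 1: a bound on $\mathcal D$ makes the probability of $J=1$ almost a function of the marginals.* Every point of $\Omega$ admits walls as above with $b_0=J(z)$ and $b_0'=1-J(z)$. Apply Lemma 4.3 with $\lambda=\pm\sqrt T$ to the first cascade, and with $\lambda=0$ to the second. This gives
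$$\sum_\Omega\Gamma\exp\big(\pm\sqrt T(\Psi(z)-J(z))\big)\le2\exp(2CL).$$
By Jensen's inequality, $\mathbb E_Qf\le\mathcal D(Q)+\log\sum\Gamma\exp(f)$ for every function $f$. Consequently
$$\mathcal D(Q)\le1\quad\Longrightarrow\quad\big|\mathbb E_Q\Psi(z)-Q(J(z)=1)\big|\le\frac{CL}{\sqrt T}\le\eta,\tag{10}$$
where the last inequality holds for large $\Lambda$, since $L/\sqrt T\le4/\sqrt\Lambda$. We fix such a $\Lambda$, with $\exp(-\Lambda)\le\eta$ as well.

*Step 2: comparison distributions.* Couple $b\sim M_s$ and $b'\sim M_{1-s}$ so that $b_0+b_0'=1$. This is possible because $b_0=0$ and $b_0'=1$ both have probability $s$. Given the walls, draw $z$ and $z'$ independently from $G(\cdot,b)$ and $G(\cdot,b')$. Let $Q_s$ be the law of $(z,z')$.

The conditional probability of a point given the walls is either $0$ or its $\Gamma$-weight. Hence $Q_s\le\Gamma$ and $\mathcal D(Q_s)\le0$.

If $b_0=0$, then $J(z)=0$. If $b_0=1$, then $J(z)=0$ has conditional probability at most $(1-\alpha_1)^{N_1}\le\eta$. Thus
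$$|Q_s(J(z)=1)-(1-s)|\le\eta.$$

Let $\tilde Q_s$ be the mixture of $Q_s$ with the uniform law on $\Omega$, the latter having a weight $\zeta\in(0,\eta]$ independent of $s$. By convexity, $\mathcal D(\tilde Q_s)\le1$ for small $\zeta$.

*Step 3: the maximum entropy distributions.* Let $P_s$ maximize the Shannon entropy on $\Omega$ among the laws with the marginals of $\tilde Q_s$. By (B), it has product form on all of $\Omega$.

Both $\log\Gamma$ and $\Psi$ are sums of univariate functions. It follows that $\mathcal D(P_s)\le\mathcal D(\tilde Q_s)\le1$, and that $\Psi$ has the same mean under $P_s$ and $\tilde Q_s$. Applying (10) to both laws yields
$$|P_s(J(z)=1)-(1-s)|\le4\eta.$$
So $J(z)=1$ has probability at least $1-\varepsilon$ for $s=4\eta$, and at most $\varepsilon$ for $s=1-4\eta$. By Lemma 4.4, these two distributions have the same marginals except for $y$ and $y'$, whose laws differ by at most $2^{-K}$.

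*Step 4: realization on the real line.* We represent each value of each group by its own point on a line. Primes refer to the second cascade. Begin with four points, from left to right: value $0$ of group $1$, value $1$ of group $1'$, value $1$ of group $1$, value $0$ of group $1'$.

For $k=1,\dots,L-1$, insert the values $x$ of group $k+1$ with $\lfloor x/R_{k+1}\rfloor=j$, in increasing order, immediately to the left of value $j$ of group $k$. Then insert each value $j$ of $y$ immediately to the left of value $j$ of group $L$. Treat the second cascade in the same way, with left and right exchanged. By construction, $(z,z')\in\Omega$ exactly when the corresponding points satisfy the weak order
$$y\prec L\prec\dots\prec1\prec1'\prec\dots\prec L'\prec y'.$$

Replace the points by disjoint unit intervals in the same order, and spread $P_s$ uniformly over each resulting unit cube. The new distribution has a bounded density of the form (1).

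Consider any distribution on $S$ with the same marginals. Its vector of interval labels takes values in $\Omega$ and has the marginals of $P_s$. Its differential entropy is at most the Shannon entropy of the labels, with equality only if it is uniform on each cube. Our distribution is therefore the unique maximizer. The event $J(z)=1$ says that the maximum of group $1$ exceeds a fixed threshold.

The dimension is $2(1+\sum_kN_k)\le CK^3$. Given a large $d$, take $K=\lfloor(d/C)^{1/3}\rfloor$. Add the missing components as a lowest group, independent and uniform on a unit interval to the left of all the others. Since $2^{-K}\le\exp(-cd^{1/3})$, the proof is complete. ∎

## 5 QUANTIZATION OF TOTALLY POSITIVE DISTRIBUTIONS

### 5.1 *Two approximation lemmas*

Let $P$ have an MTP$_2$ density $f$ with respect to $\otimes_j\nu_j$. Let $f_i$ be its $i$-th marginal density and $E_i=\{0<f_i<\infty\}$, a set of full $F_i$-measure. For $t\in E_i$, the conditional law given $X_i=t$ is defined by the section of $f$.

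For an increasing $\varphi$ with values in $[0,1]$, set
$$\Phi(t,u)=\mathbb E[\varphi(X_1,\dots,X_{i-1},u,X_{i+1},\dots,X_d)\mid X_i=t].$$
By (A), $\Phi$ is nondecreasing in both arguments. We extend it to all $t\in\mathbb R$ by taking the supremum over the points of $E_i$ not exceeding $t$, with $\sup\emptyset=0$.

**Lemma 5.1.** *For every integer $M\ge1$ there is a distribution $P'$ with $\rho(P,P')\le d/M$ which has the same density $f$ with respect to a product of measures with at most $M$ atoms each and no other mass.*

*Proof.* Fix $i$. For almost every $w\in(0,1)$, the quantiles $a_l=F_i^{-1}((l-w)/M)$, $1\le l\le M$, all belong to $E_i$. Their empirical distribution function is within $1/M$ of $F_i$. Replace $\nu_i$ by
$$\sum_{l=1}^M\frac{\delta_{a_l}}{Mf_i(a_l)}.$$
The new distribution is the average of the conditional laws given $X_i=a_l$. The mean of $\varphi$ changes from $\int\Phi(t,t)\,dF_i(t)$ to $M^{-1}\sum_l\Phi(a_l,a_l)$. As $t\mapsto\Phi(t,t)$ is nondecreasing with values in $[0,1]$, the change is at most $1/M$.

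The density $f$ and the other reference measures are unchanged. Repeat the operation for $i=1,\dots,d$, each time with the current marginal. ∎

This is one sweep of iterative proportional fitting (Deming & Stephan 1940). Later steps alter the marginals fitted earlier, but they do not enlarge their supports.

**Lemma 5.2.** *For each $i$, take a finite nonempty grid in $\mathbb R$. Suppose that each open interval containing no grid point has $F_i$-measure at most $\eta_i$. Let $T_i$ round down to the grid, and send points below the grid to its minimum. Then $T=(T_1,\dots,T_d)$ satisfies $\rho(P,T_\#P)\le\sum_i\eta_i$.*

*Proof.* First round coordinate $i$ only. The mean of $\varphi$ changes by
$$\int\big(\Phi(t,T_it)-\Phi(t,t)\big)\,dF_i(t).$$
The integrand vanishes on the grid. On a gap $(a,a')$ of the grid, its absolute value is at most $\Phi(a',a')-\Phi(a,a)$, with the values $0$ and $1$ at $-\infty$ and $+\infty$. These increments sum to $1$, so the change is at most $\eta_i$.

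Apply this bound, always under $P$, to the increasing functions $\varphi(T_1x_1,\dots,T_{i-1}x_{i-1},x_i,\dots,x_d)$, and sum over $i$. ∎

### 5.2 *Proof of Theorem 3.3*

For $\Sigma\subset\{1,\dots,M\}^d$, let $\mathcal E_\Sigma$ be the set of probabilities of the form $\mathbf 1_\Sigma(l)\prod_{|I|=k}\theta_I(l_I)$, with $\theta_I\ge0$. Put $D=(dM)^k$. The weights are unbounded, so we cover this family by a counting argument from the method of types.

**Lemma 5.3.** *For $0<\varepsilon<1$, the family $\mathcal E_\Sigma$ has an $\varepsilon$-net in total variation whose cardinality $N$ satisfies $\log N\le CD\log(2D/\varepsilon)$, with $C$ universal.*

*Proof.* Take a maximal set of $N$ members at mutual distances greater than $\varepsilon$. It is an $\varepsilon$-net, and the Hellinger affinity of any two members is at most $\sqrt{1-\varepsilon^2}$.

Select one member by maximum likelihood from $m=\lceil2\varepsilon^{-2}\log N\rceil+1$ observations. Under each member, the probability of error is at most $N\exp(-m\varepsilon^2/2)<1$. Every member is therefore selected for some sample. But the selection depends only on the counts of the values of the $l_I$, which are at most $D$ integers between $0$ and $m$. Thus $N\le(m+1)^D$, and
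$$\log N\le D\log(3+2\varepsilon^{-2}\log N).$$
This implies the stated bound. ∎

We now prove the theorem. By splitting the data and changing $C_k$, we may suppose that we have two independent samples of size $n$. Let
$$\varepsilon=(d^{2k}\log(dn)/n)^{1/(k+2)}.$$
We may assume $\varepsilon<1$. Set $M=\lceil d/\varepsilon\rceil\ge d$.

Let $P'$ be given by Lemma 5.1, and label its atoms in coordinate $i$ as $a_{i,1},\dots,a_{i,M}$. Then $P'$ is the image of a member of $\mathcal E_\Sigma$, where
$$\Sigma=\{l;\ (a_{1,l_1},\dots,a_{d,l_d})\in S_\prec\}.$$
This set depends only on $\prec$ and on the relative order of the $dM$ atoms. There are thus at most $2^{d^2}(dM)^{dM}$ possible sets $\Sigma$. Fix a net from Lemma 5.3 for each of them.

Use the $i$-th coordinates of the first sample as the $i$-th grid. Our candidates are the images of all members of all the nets under all coordinatewise maps from $\{1,\dots,M\}^d$ to the product grid. There are at most $n^{dM}$ such maps, so the number $N$ of candidates satisfies
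$$\log N\le C_k(dM)^k\log(dn)\le C_k'n\varepsilon^2.\tag{11}$$

Some candidate is within $\varepsilon$ of $T_\#P'$. Since $T$ is increasing, $\rho(T_\#P,T_\#P')\le\rho(P,P')\le\varepsilon$. In Lemma 5.2 we can take for $\eta_i$ twice the uniform distance between $F_i$ and its empirical version, so that $\mathbb E\eta_i\le C/\sqrt n$. As $d/\sqrt n\le C\varepsilon$, we obtain
$$\mathbb E\min_{Q\text{ candidate}}\rho(Q,P)\le C\varepsilon.\tag{12}$$

It remains to select a candidate, which we do by the method of (Yatracos 1985). For each pair of candidates, choose an increasing set attaining their $\rho$-distance. Call this collection $\mathcal A$. Let $P_n$ be the empirical distribution of the second sample, and let $\hat P$ be a candidate $Q$ minimizing $\max_{A\in\mathcal A}|Q(A)-P_n(A)|$. For every candidate $Q$,
$$\rho(\hat P,Q)\le2\max_{A\in\mathcal A}|Q(A)-P_n(A)|.$$
Therefore
$$\rho(\hat P,P)\le3\rho(Q,P)+2\max_{A\in\mathcal A}|P_n(A)-P(A)|.$$
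Given the first sample, Hoeffding's inequality bounds the mean of the last maximum by $\sqrt{\log(2N^2)/(2n)}$. The theorem follows from (11) and (12). ∎

## 6 APPLICATION TO ORDER STATISTICS

### 6.1 *The Lipschitz bound*

We prove (3). By Lemma 5.1 with $M\to\infty$, it is enough to treat finitely supported $P$ and $Q$. Relabel the union of their atoms as $E=\{1,\dots,m\}$. Adding to every $\nu_i$ a vanishing multiple of the counting measure, and normalizing, we may suppose that both laws are strictly positive on $E^d\cap S$.

By (B), there is a smooth path $P_\lambda$ of strictly positive product-form laws from $P$ to $Q$, with marginals $F_i^\lambda=(1-\lambda)F_i+\lambda G_i$. A dot denotes a derivative in $\lambda$. Put $\delta_i=\|F_i-G_i\|_\infty$, $\delta_0=0$ and $F_0^\lambda=1$. Under $P_\lambda$, define
$$\mu_i(t)=\mathbb P(X_i=t),\qquad D_i(t)=\mathbb P(X_{i-1}\le t\le X_i)=F^\lambda_{i-1}(t)-F^\lambda_i(t-1).$$

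By (1), the law of $X_i$ given $X_1,\dots,X_{i-1}$ is a fixed measure restricted to $[X_{i-1},\infty)$ and normalized. Its hazard at $t\ge X_{i-1}$ therefore does not depend on the past, and equals $h_i(t)=\mu_i(t)/D_i(t)$. Thus $P_\lambda$ is the product-limit distribution of its marginals:
$$P_\lambda(x)=\prod_{i=1}^dh_i(x_i)\prod_{t\in E,\ x_{i-1}\le t<x_i}(1-h_i(t)),\tag{13}$$
with $h_i(m)=1$.

Fix an increasing $\varphi$ with values in $[0,1]$. Let $U_i(t)$, $V_i(t)$ and $W_i(t)$ be its conditional means given, respectively,
$$\{X_i=t\},\qquad\{X_{i-1}\le t<X_i\},\qquad\{X_{i-1}\le t\le X_i\}.$$
The second is defined for $t<m$, and we set $V_i(m)=U_i(m)$. By (A), $U_i$ and $V_i$ are nondecreasing, and
$$W_i(1)\le V_i(1)\le W_i(2)\le V_i(2)\le\cdots\le V_i(m-1).\tag{14}$$

Differentiating (13) gives
$$\frac d{d\lambda}P_\lambda\varphi=\sum_i\sum_{t<m}\dot h_i(t)D_i(t)\big(U_i(t)-V_i(t)\big).$$
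Now $\dot h_iD_i=\dot\mu_i-h_i\dot D_i$ and $W_i=h_iU_i+(1-h_i)V_i$. Hence
$$\frac d{d\lambda}P_\lambda\varphi=\sum_i\Big[\sum_{t\le m}\dot\mu_i(t)\big(U_i(t)-V_i(t)\big)+\sum_{t<m}\dot D_i(t)\big(V_i(t)-W_i(t)\big)\Big].$$

The function $U_i-V_i$ has total variation at most $2$. By summation by parts, the first inner sum is at most $2\delta_i$ in absolute value. By (14), the numbers $V_i(t)-W_i(t)$ are nonnegative and sum to at most $1$. The second inner sum is thus at most $\delta_{i-1}+\delta_i$ in absolute value. Summing over $i$ and integrating over $\lambda$ proves (3). ∎

### 6.2 *The product-limit estimator*

We prove (4). Let $\hat F_1\ge\dots\ge\hat F_d$ be the sorted empirical distribution functions, supported on a finite set $E$. Sorting is a contraction for the maximum norm, and the true marginals are already sorted. The Dvoretzky-Kiefer-Wolfowitz inequality (Massart 1990) therefore gives, with probability at least $1-\delta$,
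$$\max_i\|\hat F_i-F_i\|_\infty\le\sqrt{\log(2d/\delta)/(2n)}.$$

The comonotone coupling of the $\hat F_i$ is supported on $E^d\cap S$. Mix it with the uniform law on this set, with weight $\zeta>0$. By (B), some strictly positive $P^\zeta\in\mathcal P(\prec)$ on $E^d\cap S$ has the marginals of this mixture, and it is given by (13).

As $\zeta\to0$, the hazards of $P^\zeta$ converge to those of $\hat P$ wherever the limiting denominator in (2) is positive. Where this denominator vanishes, the $P^\zeta$-probability of $\{X_{i-1}\le t\le X_i\}$ tends to zero. Hence $P^\zeta\to\hat P$ in total variation. Apply (3) to $P$ and $P^\zeta$, and let $\zeta\to0$. ∎

## 7 CONCLUSIONS

Under order constraints, the maximum entropy distribution is determined by its marginals, but the precision required of them depends on the order. For order statistics, a uniform accuracy of $\varepsilon/(4d)$ in each marginal distribution function determines the probability of every increasing event to within $\varepsilon$. For ordered groups, an accuracy of $\exp(-cd^{1/3})$ can leave the probability of a threshold event almost arbitrary. Joint observations give a polynomial sample size for every partial order in the product-form model, and also under totally positive interactions of fixed order.

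Several questions remain. We do not claim that the exponents in Theorems 3.1 and 3.3 are optimal, and we prove no upper bound for marginal data under a general partial order. The marginals in Section 4 oscillate on many scales, and we do not know whether quantitative smoothness assumptions would restore polynomial stability. Finally, the estimator of Section 5 relies on an exhaustive search, and it would be useful to identify the partial orders for which it can be replaced by an efficient procedure.
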